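# The Power Cost of Worst-Case Noise in Over-the-Air Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online federated learning over a multiple-access channel whose noise is bounded but otherwise arbitrary, as in the model of Wang, Liu, Liang, and Dong. Such noise does not average out, and standard analog aggregation at a fixed power has linear regret. We ask how much transmit power learning requires in this model. For $N$ devices, $T$ rounds, and an average power limit that gives aggregate signal-to-noise ratio $\rho$, we show that the minimax regret of deterministic protocols is

$$\Theta\left(\min\left\{T,\ \sqrt T\left(1+\frac{\log(2+\min\{N,\rho T\})}{\sqrt\rho}\right)\right\}\right)$$

in every dimension. Thus the $N^2$ power gain of over-the-air computation survives worst-case noise up to a factor of $\log^2N$, and this factor is unavoidable. We attain the bound with REwinding Dyadic Over-the-air updating (REDO), an analog algorithm that repeatedly replaces many past updates by one more accurate update. The lower bound covers arbitrary nonlinear encoding with feedback. We also determine the optimal trade-off between the growth rates of regret and hard power violation when a single device cannot overpower the noise.

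## I. Introduction

In over-the-air (OTA) federated learning (FL), all devices transmit at once and the channel adds their updates [2], [3]. Since amplitudes add, the signal-to-noise ratio (SNR) of the aggregate grows as the square of the number of devices. If the noise has zero mean, its remaining effect averages out during training.

Wang, Liu, Liang, and Dong [1] formulated online OTA FL with delayed loss and channel information. Their analysis assumes only a bound on the norm of the noise, so it also covers a persistent interferer or a jammer. The regret bound of their algorithm, COMUDO, pays for the noise in every round. It becomes sublinear when the transmit scaling factor grows with the horizon, but a larger scaling factor makes every model step more expensive to send. This raises a question that [1] does not pose: *how much transmit power does online learning need under such noise?*

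The two direct approaches are both costly. If all devices send their current gradients at a fixed power, the noise can bias every aggregate, and the regret is linear. If the devices take turns, each can observe its own error through the downlink and correct it. However, each must then overpower the noise alone, which gives up the OTA gain.

A sharp answer faces three difficulties: 1) The learner must tolerate adversarial gradient errors whose total size is linear in $T$. 2) The devices may have very different gradients, so they can spend much energy even when the aggregate is small. 3) A lower bound must handle protocols that concentrate their energy at adaptively chosen times.

The contributions of this paper are as follows:

- We propose REDO, which reports gradient averages on all dyadic time scales and uses a slightly smaller step size on each longer scale. At any fixed average power, it has $\mathcal O(\sqrt T)$ regret against every fixed model, on every noise sequence. It also has a dynamic regret guarantee.

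- We prove a lower bound that matches its static regret up to an absolute constant, for all $N$, $T$, dimensions, and powers. For $T\ge N\to\infty$, the noise-free regret order is attainable if and only if the aggregate SNR is $\Omega(\log^2N)$.

- We treat the hard power violation of [1]. For fixed $N$ and any power limit below the noise level, a violation budget $T^\nu$, $0\le\nu\le1$, gives optimal regret $\Theta(T^{1-\nu/2})$. At low power limits we also obtain the exact order in $N$.

## II. Related Work

### A. Over-the-Air Federated Learning

Analog aggregation over fading channels was developed in [2], [3], and online updating under long-term power constraints in [4]. Nearly matching upper and lower bounds for OTA stochastic convex optimization were obtained in [5] for one device and in [6] for many. These works model the noise as random with zero mean. The closest work to ours is [1], with which we compare in Remark 2. We know of no earlier characterization of the power needed under worst-case noise.

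### B. Optimization with Corrupted Gradients

With total gradient corruption $k$, the optimal online regret has order $\sqrt T+k$ up to logarithms [7]. For offline nonsmooth problems with a budget on the squared errors, nearly exact rates are given in [8]. Neither result gives convergence when every gradient has an error of constant size. Offline methods that pay for the accuracy of each gradient are studied in [9], [10]. A channel use in our model also resembles a statistical query with adversarial tolerance [11]. In contrast to querying one gradient at a time, we spend power on measuring *sums of past gradients*.

### C. Dyadic and Feedback Techniques

Several of our ingredients are known. Dyadic partial sums underlie private continual counting [12] and private online learning [13], where the errors are independent and centered. Negative quadratic terms are used to absorb corruption for strongly convex losses in [14]. We handle the feasible set by the reduction of [15], and our solo transmissions use feedback correction in the spirit of [16]. Lemma 6 parallels the blocking bound for learners with few switches [17]. The main lower bound was suggested by the logarithmic norm of triangular truncation [18].

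The new elements are the scale-dependent update, which produces negative quadratic terms even for linear losses, the dyadic encoding at constant average energy, and the adversary that acts on all scales at once. The proofs below do not rely on the cited results.

## III. Online OTA FL under Worst-Case Noise

### A. System Model

There are $N$ devices and a server. The feasible set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $R>0$. In round $t=1,\dots,T$, the global model $\mathbf x_t\in\mathcal X$ is fixed first. Device $n$ then learns its loss $f_t^n$.

**Assumption 1.** Each $f_t^n$ is convex and differentiable, with $\|\nabla f_t^n(\mathbf x)\|\le D$ on $\mathcal X$.

Device $n$ computes a message $\mathbf v_t^n\in\mathbb R^d$. As in [1], its transmitter inverts the channel at the time of transmission and sends $s_t^n[i]=v_t^n[i]/h_t^n[i]$, where $|h_t^n[i]|\ge h_{\rm LB}>0$. The real part of the received signal is

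$$\mathbf y_t=\sum_{n=1}^N\mathbf v_t^n+\mathbf z_t,\qquad\|\mathbf z_t\|\le z_{\rm UB}.\tag{1}$$

The server broadcasts $\mathbf y_t$ without error. In [1], the message is $\lambda$ times a model difference, and the server adds $\mathbf y_t/(N\lambda)$ to its model. Broadcasting that model is equivalent to broadcasting $\mathbf y_t$.

We allow any rules at both ends. A *protocol* specifies $\mathbf v_t^n$ as a deterministic function of $f_1^n,\dots,f_t^n,\mathbf y_1,\dots,\mathbf y_{t-1}$, and $\mathbf x_t$ as a deterministic function of $\mathbf y_1,\dots,\mathbf y_{t-1}$. These functions are defined for all values of their arguments. A *run* is any choice of losses, channels, and noises that obeys the stated bounds.

The messages use no channel information, so they are unaffected by its delay. Our lower bounds use a constant channel and therefore also hold with full channel knowledge. They hold for messages of any dimension.

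### B. Problem Formulation

The dynamic regret for path length $S$ is

$$\mathrm{Reg}_{\rm d}(T,S)=\max\ \frac1N\sum_{t=1}^T\sum_{n=1}^N\big[f_t^n(\mathbf x_t)-f_t^n(\mathbf u_t)\big],$$

where the maximum is over all $\mathbf u_t\in\mathcal X$ with $\sum_{t\ge2}\|\mathbf u_t-\mathbf u_{t-1}\|\le S$. The static regret is $\mathrm{Reg}_{\rm s}(T)=\mathrm{Reg}_{\rm d}(T,0)$. Both are at most $DRT$. Our main problem has a long-term power constraint, as in [4]:

$$\mathbf P:\quad\inf_{\text{protocols}}\ \sup_{\text{runs}}\ \mathrm{Reg}_{\rm s}(T)\quad\text{s.t.}\quad\sum_{t=1}^T\|\mathbf s_t^n\|^2\le PT\ \text{ for all } n \text{ and all runs}.\tag{2}$$

Section VI-D replaces this constraint by a bound on the hard violation of [1],

$$\mathrm{Vio}_{\rm h}(T)=\frac1N\sum_{t=1}^T\sum_{n=1}^N\big[\|\mathbf s_t^n\|^2-P\big]_+.$$

Let $P_0=z_{\rm UB}^2/h_{\rm LB}^2$ be the power at which one device matches the noise on the weakest channel. The aggregate SNR is $\rho=N^2P/P_0$. For $E>0$, define

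$$\Lambda(E)=\log_2(2+\min\{N,E\}),\qquad\Phi(E)=\min\Big\{T,\ \sqrt T+\frac{T\Lambda(E)}{\sqrt E}\Big\}.$$

We will show that $\mathbf P$ has value $\Theta(DR\,\Phi(\rho T))$. Asymptotic notation hides only absolute constants unless stated otherwise.

In the algorithm and all proofs, we choose units so that $z_{\rm UB}=h_{\rm LB}=1$. Then $P_0=1$, $P=\rho/N^2$, and $\|\mathbf s_t^n\|\le\|\mathbf v_t^n\|$.

## IV. REwinding Dyadic Over-the-air Updating (REDO)

REDO has two parts. The aggregation step estimates gradient averages over intervals of length $\ell$ with error of order $\ell^{-1/2}$. The model update converts these estimates into low regret.

### A. Preliminaries

Divide time into blocks of $B=\max\{2,\lceil1/\rho\rceil\}$ rounds. If $B>T$, REDO stays silent and keeps a fixed model. Otherwise, let $M=2^K$ be the smallest power of two with $M\ge2$ and $MB\ge T$. Then

$$MB\le2T,\qquad\rho B\ge1,\qquad K\le\log_2\min\{T,2\rho T\}.\tag{3}$$

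For the analysis, we pad the horizon to $MB$ rounds with zero losses. The model is constant within each block. Define

$$\mathbf g_m^n=\frac1{BD}\sum_{t\in\text{block }m}\nabla f_t^n(\mathbf x_t),\qquad\mathbf g_m=\frac1N\sum_n\mathbf g_m^n.$$

These vectors have norm at most one. Their averages over a set $I$ of blocks are written $\bar{\mathbf g}^n(I)$ and $\bar{\mathbf g}(I)$.

A *dyadic interval* is a subset of $\{1,\dots,M\}$ of the form $\{k2^j+1,\dots,(k+1)2^j\}$. For $1\le m<M$, let $2^{j(m)}$ be the largest power of two dividing $m$, and put

$$m'=m-2^{j(m)},\qquad I_m=\{m'+1,\dots,m\}.$$

The sets $I_m$ are exactly the left halves of dyadic intervals. Either $m'=0$ or $j(m')>j(m)$. Averages and estimates for $I_0$ are defined to be zero.

The following lemma bounds the energy of differences between these averages, with no factor for the number of scales.

**Lemma 1.** For every device $n$,

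$$\sum_{m=1}^{M-1}|I_m|\,\|\bar{\mathbf g}^n(I_m)-\bar{\mathbf g}^n(I_{m'})\|^2\le31M.$$

*Proof:* The terms with $m'=0$ contribute at most $\sum_{j<K}2^j<M$. For a dyadic interval $A$ with left half $A^-$ and right half $A^+$, let $\boldsymbol\theta(A)=\frac12[\bar{\mathbf g}^n(A^-)-\bar{\mathbf g}^n(A^+)]$. Bessel's inequality for the Haar system gives $\sum_A|A|\,\|\boldsymbol\theta(A)\|^2\le M$.

Suppose $m'>0$. Let $r=j(m')-j(m)$, and let $A_k$ be the dyadic interval of length $2^k|I_m|$ containing $I_m$. For $1\le k\le r$, the left half of $A_k$ is $A_{k-1}$. The left and right halves of $A_{r+1}$ are $I_{m'}$ and $A_r$. Hence

$$\bar{\mathbf g}^n(I_m)-\bar{\mathbf g}^n(I_{m'})=\sum_{k=1}^r\boldsymbol\theta(A_k)-2\boldsymbol\theta(A_{r+1}).$$

Fix $k$. A given $A$ occurs as $A_k$ with coefficient $1$ for at most one $m$, since $I_m$ must begin where $A$ begins. It occurs with coefficient $-2$ for at most one $m$, since $I_m$ must begin where $A^+$ begins. The squared norms of the $k$-th terms, weighted by $|I_m|$, therefore sum to at most $5\cdot2^{-k}M$. By Minkowski's inequality, all terms with $m'>0$ contribute at most $5M(\sum_{k\ge1}2^{-k/2})^2<30M$. ∎

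### B. Dyadic Aggregation

Set

$$J=\lceil\log_2(16N^2)\rceil,\qquad L=2^J,\qquad\gamma=\frac{\sqrt{\rho B}}{12N},\qquad\sigma=\frac1{N\gamma}=\frac{12}{\sqrt{\rho B}}.$$

All devices transmit in the last round of each block $m<M$, after which the server forms an estimate $\hat{\mathbf g}(I_m)$. Below, $j=j(m)$ and $\mathbf y$ is the output of the round in question.

*Short intervals.* If $j<J$, the message and the estimate are

$$\mathbf v^n=\gamma2^{j/2}\big[\bar{\mathbf g}^n(I_m)-\bar{\mathbf g}^n(I_{m'})\big],\qquad\hat{\mathbf g}(I_m)=\hat{\mathbf g}(I_{m'})+\sigma2^{-j/2}\mathbf y.\tag{4}$$

*Long intervals.* If $j\ge J$, write $m=kL$. Device $n$ has a publicly known reference vector $\mathbf a_{k-1}^n$, with $\mathbf a_0^n=\mathbf 0$. Its residual is $\mathbf r_k^n=\sum_{i\le kL}\mathbf g_i^n-\mathbf a_{k-1}^n$. With $\hat{\mathbf G}_0=\mathbf 0$, set

$$\mathbf v^n=\frac{\gamma\mathbf r_k^n}{\sqrt L},\qquad\hat{\mathbf G}_k=\frac1N\sum_n\mathbf a_{k-1}^n+\sigma\sqrt L\,\mathbf y,\qquad\hat{\mathbf g}(I_m)=\frac{\hat{\mathbf G}_k-\hat{\mathbf G}_{m'/L}}{2^j}.\tag{5}$$

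*Solo transmissions.* In the first round of block $kL+n$, for $k\ge1$, device $n$ transmits alone and its reference is refreshed:

$$\mathbf v^n=\mathbf r_k^n/L,\qquad\mathbf a_k^n=\mathbf a_{k-1}^n+L\mathbf y.\tag{6}$$

Since $B\ge2$, solo and joint transmissions use different rounds. Since $N<L$, all references are ready before their next use.

**Lemma 2.** On every run, $\|\mathbf r_k^n\|\le2L$, and

$$\|\hat{\mathbf g}(I_m)-\bar{\mathbf g}(I_m)\|\le\beta_j2^{-j/2},\qquad\beta_j\triangleq4\sigma\min\{1,2^{(J-j)/2}\},$$

where $j=j(m)$.

*Proof:* By (1) and (6), $\mathbf a_k^n$ is within $L$ of $\sum_{i\le kL}\mathbf g_i^n$. This also holds for $k=0$. Adding $L$ further gradients gives $\|\mathbf r_{k+1}^n\|\le2L$.

By (5), $\hat{\mathbf G}_k$ is within $\sigma\sqrt L$ of $\sum_{i\le kL}\mathbf g_i$. For $j\ge J$, the error is thus at most $2\sigma\sqrt L\,2^{-j}\le\beta_j2^{-j/2}$. For $j<J$, induction on $m$ in (4) bounds the error by

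$$4\sigma2^{-(j+1)/2}+\sigma2^{-j/2}\le4\sigma2^{-j/2}.\qquad∎$$

The solo transmissions make $\beta_j$ decay beyond scale $L$. Consequently,

$$\beta\triangleq\sum_{j=0}^{K-1}\beta_j\le4\sigma\min\{K,J+4\}.\tag{7}$$

### C. REDO Algorithm

Given $\eta>0$, define

$$\delta_j=\frac\eta2\Big(\frac{\beta_j}\beta+\frac1K\Big)\quad(0\le j<K),\qquad\eta_j=\eta+\sum_{i=j+1}^{K-1}\delta_i\quad(-1\le j<K).$$

The step sizes decrease from $\eta_{-1}=2\eta$ to $\eta_{K-1}=\eta$, with gaps $\eta_{j-1}-\eta_j=\delta_j$.

REDO keeps points $\mathbf w_m\in\mathbb R^d$, starting from any $\mathbf w_1\in\mathcal X$. The model in block $m$ is the Euclidean projection $\Pi(\mathbf w_m)$ onto $\mathcal X$. Let $\mathbf q_m$ be the unit vector in the direction of $\mathbf w_m-\Pi(\mathbf w_m)$, or zero if $\mathbf w_m\in\mathcal X$. The update is

$$\mathbf w_{m+1}=\mathbf w_{m'+1}-\eta_{j(m)}\Big(|I_m|\,\hat{\mathbf g}(I_m)+\sum_{i\in I_m}\mathbf q_i\Big).\tag{8}$$

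That is, the server returns to the point it held at the start of $I_m$ and replaces all steps since then by a single step.

> **Algorithm 1: REDO at device $n$, block $m$**
> 1. Accumulate $\mathbf g_m^n$ at the model $\Pi(\mathbf w_m)$.
> 2. In the first round, if $m=kL+n$ with $k\ge1$, send the message in (6).
> 3. In the last round, if $m<M$, send the message in (4) or (5).
> 4. Stay silent otherwise.

> **Algorithm 2: REDO at the server, block $m$**
> 1. Broadcast each channel output.
> 2. After a solo transmission, update the reference by (6).
> 3. After the joint transmission, compute $\hat{\mathbf g}(I_m)$ by (4) or (5), and $\mathbf w_{m+1}$ by (8).

**Remark 1.** Each device can reproduce the server's computation from the broadcasts. It needs one gradient per round, one projection per block, and $\mathcal O(\log T)$ stored vectors.

## V. Performance Bounds of REDO

### A. Bounding the Transmit Power

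**Lemma 3.** REDO satisfies the power constraint in (2).

*Proof:* By Lemma 1, the messages (4) cost each device at most $31\gamma^2M$. There are fewer than $M/L$ messages of each of the types (5) and (6). By Lemma 2, they cost at most $4\gamma^2L$ and $4$ each, respectively. Using (3), the total is at most

$$35\gamma^2M+\frac{4M}L\le\frac{\rho BM}{4N^2}+\frac M{4N^2}\le\frac{\rho BM}{2N^2}\le PT.\qquad∎$$

### B. Bounding the Regret

The gaps between the step sizes produce a negative quadratic term on every scale. The next lemma uses that term to absorb the estimation error on the same scale.

**Lemma 4.** For any $\mathbf u_1,\dots,\mathbf u_M\in\mathcal X$ with path length at most $S$,

$$\sum_{m=1}^M\langle\mathbf g_m,\Pi(\mathbf w_m)-\mathbf u_m\rangle\le\frac{R^2+4K^2RS}{2\eta}+4\eta M(1+\beta^2).$$

*Proof:* Let $\tilde{\mathbf g}_m=\mathbf g_m+\mathbf q_m$, so that $\|\tilde{\mathbf g}_m\|\le2$. The projection satisfies $\langle\mathbf q_m,\Pi(\mathbf w_m)-\mathbf u_m\rangle\ge0$. Since $\|\mathbf g_m\|\le1$, we also have $\langle\tilde{\mathbf g}_m,\mathbf w_m-\Pi(\mathbf w_m)\rangle\ge0$. Therefore

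$$\langle\mathbf g_m,\Pi(\mathbf w_m)-\mathbf u_m\rangle\le\langle\tilde{\mathbf g}_m,\mathbf w_m-\mathbf u_m\rangle.\tag{9}$$

For a dyadic interval $I$ of length $2^j$ with first element $a$, let $\mathbf G(I)=\sum_{i\in I}\tilde{\mathbf g}_i$ and

$$F(I)=\sum_{i\in I}\big\langle\tilde{\mathbf g}_i,(\mathbf w_i-\mathbf w_a)-(\mathbf u_i-\mathbf u_a)\big\rangle+\frac{\eta_{j-1}}2\|\mathbf G(I)\|^2.$$

A singleton has $F(I)\le4\eta$.

Now let $I$ have length $2^{j+1}$, with halves $I^-$ and $I^+$ beginning at $a$ and $b$. Write $\mathbf G^\pm=\mathbf G(I^\pm)$. Since $I^-=I_{b-1}$, the update (8) and Lemma 2 give

$$\mathbf w_b-\mathbf w_a=-\eta_j(\mathbf G^-+\boldsymbol\varepsilon),\qquad\|\boldsymbol\varepsilon\|^2\le\beta_j^22^j.$$

It follows that

$$\begin{aligned}
&F(I)-F(I^-)-F(I^+)\\
&\quad=-\langle\mathbf G^+,\eta_j(\mathbf G^-+\boldsymbol\varepsilon)+\mathbf u_b-\mathbf u_a\rangle+\frac{\eta_j}2\|\mathbf G^-+\mathbf G^+\|^2-\frac{\eta_{j-1}}2\big(\|\mathbf G^-\|^2+\|\mathbf G^+\|^2\big)\\
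&\quad=-\frac{\delta_j}2\big(\|\mathbf G^-\|^2+\|\mathbf G^+\|^2\big)-\langle\mathbf G^+,\eta_j\boldsymbol\varepsilon+\mathbf u_b-\mathbf u_a\rangle\\
&\quad\overset{(a)}\le\frac{\|\eta_j\boldsymbol\varepsilon+\mathbf u_b-\mathbf u_a\|^2}{2\delta_j}\ \overset{(b)}\le\ \frac{4\eta^2\beta_j^22^j+R\|\mathbf u_b-\mathbf u_a\|}{\delta_j},
\end{aligned}$$

where $(a)$ completes the square in $\mathbf G^+$, and $(b)$ uses $\eta_j\le2\eta$ and $\|\mathbf u_b-\mathbf u_a\|\le R$.

There are $M2^{-j-1}$ disjoint intervals of this length. Together they contribute at most

$$\frac{2\eta^2\beta_j^2M+RS}{\delta_j}\le4\eta M\beta\beta_j+\frac{2KRS}\eta.$$

Summing over $j$ shows that the whole interval $A=\{1,\dots,M\}$ has $F(A)\le4\eta M(1+\beta^2)+2K^2RS/\eta$. Finally,

$$\sum_m\langle\tilde{\mathbf g}_m,\mathbf w_m-\mathbf u_m\rangle=F(A)+\langle\mathbf G(A),\mathbf w_1-\mathbf u_1\rangle-\frac\eta2\|\mathbf G(A)\|^2\le F(A)+\frac{R^2}{2\eta}.$$

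Combining this with (9) proves the lemma. ∎

**Theorem 1.** Given $S\ge0$, run REDO with $\eta^2=\frac{R^2+4K^2RS}{8M(1+\beta^2)}$. On every run it meets the power constraint and

$$\mathrm{Reg}_{\rm d}(T,S)=\mathcal O\left(D\sqrt{T\big(R^2+RS\log_2^2T\big)}\,\Big(1+\frac{\Lambda(\rho T)}{\sqrt\rho}\Big)\right).$$

In particular, the choice $S=0$ gives $\mathrm{Reg}_{\rm s}(T)=\mathcal O(DR\,\Phi(\rho T))$.

*Proof:* If $B>T$, then $T=1$ or $\rho T<1$, and the bound $DRT$ suffices. Suppose $B\le T$. Lemma 3 gives the power constraint.

Extend the comparator as a constant beyond round $T$, and replace it in each block by its value in the block's first round. This changes its loss by at most $D\min\{BS,RT\}\le D\sqrt{BT\,RS}$. By convexity, Lemma 4, and (3), the regret against the new comparator is at most

$$2BD\sqrt{2M(1+\beta^2)(R^2+4K^2RS)}\le4D(1+\beta)\sqrt{BT(R^2+4K^2RS)}.$$

By (7), together with $J\le5+2\log_2N$ and (3),

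$$\sqrt B(1+\beta)\le\sqrt2+\frac{1+48\min\{K,J+4\}}{\sqrt\rho}=\mathcal O\Big(1+\frac{\Lambda(\rho T)}{\sqrt\rho}\Big).$$

Using $K\le\log_2T$ completes the proof. ∎

**Remark 2.** The bound of [1, Theorem 2] contains the term $\frac{2R}\alpha\sum_t\|\mathbf n_t\|$, where $\alpha$ is the step size and $\|\mathbf n_t\|$ can equal $z_{\rm UB}/(N\lambda)$. A full gradient step needs power up to $(\lambda\alpha D/h_{\rm LB})^2$. If this is at most $P$, the term can be of order $DRT/\sqrt\rho$. Reducing it to $DR\sqrt T$ takes $\rho$ of order $T$, whereas REDO needs only $\rho$ of order $\log^2(2+\min\{N,T\})$.

The benchmarks also differ. In [1], the comparator must be reachable from the learner's current model within the power limit, a restriction that tightens as $\lambda$ grows. Our comparators range over all of $\mathcal X$. Theorem 1 therefore holds against a larger class, and the lower bounds below do not conflict with [1].

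## VI. Lower Bounds for All Protocols

### A. Preliminaries

We use the channel $h_t^n[i]\equiv1$, so that $\|\mathbf s_t^n\|=\|\mathbf v_t^n\|$. Let $\mathbf e$ be a unit vector along a diameter of $\mathcal X$, and take

$$f_t^n(\mathbf x)=Dc_t^n\langle\mathbf e,\mathbf x\rangle,\qquad|c_t^n|\le1.$$

The range of $\langle\mathbf e,\mathbf x\rangle$ on $\mathcal X$ is an interval of length $R$. Map it onto $[-1,1]$ by an increasing affine map, and let $\xi_t$ be the image of $\langle\mathbf e,\mathbf x_t\rangle$. With $\bar c_t=\frac1N\sum_nc_t^n$,

$$\mathrm{Reg}_{\rm s}(T)=\frac{DR}2\Big(\sum_t\bar c_t\xi_t+\Big|\sum_t\bar c_t\Big|\Big).\tag{10}$$

We construct random runs for which the first sum has mean zero. Some run then has regret at least $\frac{DR}2\mathbb E|\sum_t\bar c_t|$. We estimate this quantity with a standard moment bound.

**Lemma 5.** Let $\zeta_1,\dots,\zeta_M$ be independent uniform signs. Let $b_i\in[0,b]$ depend only on $\zeta_1,\dots,\zeta_{i-1}$, with $\mathbb E\sum_ib_i\ge bM/8$. Then $\mathbb E|\sum_ib_i\zeta_i|\ge b\sqrt M/900$.

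*Proof:* Let $Y_i=\sum_{k\le i}b_k\zeta_k$. By Cauchy–Schwarz, $\mathbb EY_M^2=\mathbb E\sum_ib_i^2\ge b^2M/64$. Also $\mathbb EY_i^4-\mathbb EY_{i-1}^4\le b^4(6(i-1)+1)$, so $\mathbb EY_M^4\le3b^4M^2$. Hölder's inequality gives

$$\mathbb E|Y_M|\ge\frac{(\mathbb EY_M^2)^{3/2}}{(\mathbb EY_M^4)^{1/2}}\ge\frac{b\sqrt M}{512\sqrt3}.\qquad∎$$

Taking $c_t^n=\zeta_t$ and zero noise recovers the usual fact that every protocol has a run with

$$\mathrm{Reg}_{\rm s}(T)\ge DR\sqrt T/1800.\tag{11}$$

The next two constructions use $M\le T$ blocks of $B=\lfloor T/M\rfloor\ge T/(2M)$ rounds. These values of $M$ and $B$ are unrelated to those of REDO. Leftover rounds have zero losses and zero noise.

### B. Hiding One Device

**Lemma 6.** Suppose that, on every run, $\|\mathbf v_t^1\|>1$ in at most $Q$ rounds. Then some run has

$$\mathrm{Reg}_{\rm s}(T)\ge\frac{DRT}{3600N\sqrt{1+4Q}}.$$

*Proof:* Let $M=\lfloor4Q\rfloor+1$. If $M>T$, use (11). Otherwise, give zero losses to all devices but the first. In block $i$, set $c_t^1=\zeta_i$ and $\mathbf z_t=-\mathbf v_t^1$, until a round in which at least one of the two values of $\zeta_i$ would give $\|\mathbf v_t^1\|>1$. If there is such a round, call the block *interrupted*. Keep $c_t^1=\zeta_i$ in that round and set $c_t^1=0$ for the rest of the block. Use zero noise from that round to the end of the block.

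Let $b_i$ count the rounds of block $i$ with $c_t^1\ne0$. The outputs before an interruption do not depend on $\zeta_i$. Hence the earlier signs determine whether the block is interrupted, the value of $b_i$, and the models in these $b_i$ rounds. In particular, $\mathbb E\sum_t\bar c_t\xi_t=0$.

An interrupted block contains a message of norm above one with conditional probability at least $1/2$. The expected number of interrupted blocks is thus at most $2Q<M/2$, so $\mathbb E\sum_ib_i\ge BM/2$. By Lemma 5 and (10), the expected regret is at least $DRB\sqrt M/(1800N)$, which gives the claim. ∎

### C. Hiding One Group on Each Time Scale

To obtain the logarithm, the adversary postpones choosing some of the losses and later fixes them consistently with the outputs already produced. The next lemma makes this choice. It also ensures that the devices pay for messages that were sensitive to the undecided losses.

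**Lemma 7.** Let $N_0\ge2$ and $|p|\le1/2$, with $(1+p)N_0/2$ an integer. For $1\le n\le N_0$, let $\boldsymbol\phi^n_+,\boldsymbol\phi^n_-$ be vectors in one Euclidean space, and let $\boldsymbol\psi^n$ be vectors in another. There are signs $\chi_n$ with $\sum_n\chi_n=pN_0$ such that

$$\Big\|\sum_n(\chi_n-p)\boldsymbol\psi^n\Big\|^2\le16\sum_n\|\boldsymbol\psi^n\|^2,\tag{12}$$

$$\sum_n\|\boldsymbol\phi^n_{\chi_n}\|^2\ge\frac18\sum_n\Big\|\frac{\boldsymbol\phi^n_+-\boldsymbol\phi^n_-}2\Big\|^2.\tag{13}$$

*Proof:* Choose the signs uniformly subject to their sum. Each has mean $p$ and variance $1-p^2$, and each pair has covariance $-(1-p^2)/(N_0-1)$. The left side of (12) therefore has mean at most $\frac{N_0}{N_0-1}\sum_n\|\boldsymbol\psi^n\|^2\le2\sum_n\|\boldsymbol\psi^n\|^2$. So (12) fails with probability at most $1/8$.

Let $W_n=\|(\boldsymbol\phi^n_+-\boldsymbol\phi^n_-)/2\|^2$ and $W=\sum_nW_n$. For each $n$, at least one sign gives $\|\boldsymbol\phi^n_{\chi_n}\|^2\ge W_n$, and each sign has probability at least $1/4$. Let $X$ be the sum of $W_n$ over the indices where this inequality holds. Then $0\le X\le W$ and $\mathbb EX\ge W/4$, so $\Pr(X\ge W/8)\ge1/7$. Since $1/7>1/8$, some choice satisfies both (12) and (13). ∎

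In the following construction, $H$ groups of devices receive losses whose averages are decided by *future* coin tosses. Different groups look ahead by different amounts but use the same coins. Their contributions to $\sum_t\bar c_t$ therefore add coherently.

**Lemma 8.** Let $H\ge1$ be an integer with $N\ge128H^34^H$. Let $M$ be a positive multiple of $2\cdot4^H$ with $576E/H^2\le M\le T$. If a protocol has $\sum_{t,n}\|\mathbf v_t^n\|^2\le E/N$ on every run, then some run has

$$\mathrm{Reg}_{\rm s}(T)\ge\frac{DRT}{7200\sqrt M}.$$

*Proof:* Let $N_0$ be the largest power of two not exceeding $N/H$, and let $U=1/(64H^2)$. Then

$$\frac N{2H}\le N_0\le\frac NH,\qquad4^H\le N_0U,\tag{14}$$

and $2\cdot4^H$ divides $N_0$. Form disjoint groups $j=1,\dots,H$ of $N_0$ devices each, and give all other devices zero losses. A uniform sign $\zeta_i$ is tossed at the end of block $i$. These signs are the only randomness.

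*1) Losses.* Let $\ell_j=4^j$. For group $j$, partition the blocks into *episodes* of $2\ell_j$ consecutive blocks. Each device $n$ of the group has one sign $\chi_n$ per episode. Its coefficient $c_t^n$ equals $\chi_n$ in the first half of the episode and zero in the second half.

An episode begins *open*, with its signs undecided and with a counter $Z=0$. At the end of each block $i$ in its second half, if it is still open, $\zeta_i$ is added to $Z$. The episode then *closes* if $|Z|=2^j$ or if this was its last block. It may also be forced to close earlier, as described below. On closing, $Z$ is frozen, and the signs are fixed with average $p=Z/\ell_j$. Thus $|p|\le\ell_j^{-1/2}\le1/2$, and $(1+p)N_0/2$ is an integer. Closing does not alter the schedule of episodes.

*2) Outputs.* Consider round $t$. A device in an episode that is open at the start of the round has just one undecided sign. It therefore has two candidate messages $\mathbf v_t^n(+)$ and $\mathbf v_t^n(-)$. Put

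$$\boldsymbol\Delta_t^n=\frac{\mathbf v_t^n(+)-\mathbf v_t^n(-)}2,\qquad\mu_t^j=\sum_{n\in\text{group }j}\|\boldsymbol\Delta_t^n\|^2,\qquad\mu_t=\sum_j\mu_t^j,$$

with $\mu_t^j=0$ if group $j$ has no open episode. The *load* of an episode is the sum of $\mu^j$ over its rounds so far, including the current one. Before producing $\mathbf y_t$, we *force* the open episode of group $j$ to close if

- (i) $\ell_j<6N_0\mu_t$, or
- (ii) its load exceeds $U$.

Whenever an episode closes, for any reason, we choose its signs by Lemma 7, taking the lexicographically first valid choice. Here $\boldsymbol\phi^n_\pm$ concatenates $\mathbf v_t^n(\pm)$ over all rounds at whose start the episode was open. The vector $\boldsymbol\psi^n$ concatenates $\boldsymbol\Delta_t^n$ over the same rounds, omitting the round of a forced closing. Rule (ii) ensures that $\sum_n\|\boldsymbol\psi^n\|^2\le U$.

We now define $\mathbf y_t$ as a sum with one term per device. A device whose episode remains open contributes the midpoint of its two candidates. Every other device contributes its actual message, which is determined at this point.

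*3) The noise is admissible.* After block $M$, all losses are fixed. Define $\mathbf z_t=\mathbf y_t-\sum_n\mathbf v_t^n$. By induction on $t$, the protocol produces exactly the outputs $\mathbf y_t$ on these losses and noises. Let $\mathcal J_t$ be the set of groups whose episodes were still open when $\mathbf y_t$ was produced. Then

$$\mathbf z_t=-\sum_{j\in\mathcal J_t}\ \sum_{n\in\text{group }j}\chi_n\boldsymbol\Delta_t^n.$$

Write $\chi_n=(\chi_n-p)+p$. By (12) and Cauchy–Schwarz, the inner sum has norm at most $4\sqrt U+\sqrt{N_0\mu_t^j/\ell_j}$. Every $j\in\mathcal J_t$ has $\ell_j\ge6N_0\mu_t$, so summing a geometric series gives $N_0\mu_t\sum_{j\in\mathcal J_t}\ell_j^{-1}\le\frac43\cdot\frac16=\frac29$. Applying Cauchy–Schwarz over $j$,

$$\|\mathbf z_t\|\le4H\sqrt U+\sqrt{2/9}=\frac12+\frac{\sqrt2}3<1.$$

Every outcome of the coins thus defines a valid run.

*4) Forced closings are expensive.* Summing (13) over all episodes and using the energy bound gives $\sum_t\mu_t\le8E/N$. Assign weight $\ell_j$ to each episode of group $j$. The episodes closed by (i) in round $t$ have total weight at most $\frac43\cdot6N_0\mu_t=8N_0\mu_t$. By (14), an episode closed by (ii) has weight at most $N_0$ times its load. On every outcome, the total weight of forced episodes is therefore at most

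$$9N_0\sum_t\mu_t\le\frac{72E}H\le\frac{HM}8.\tag{15}$$

*5) Many counters share each coin.* Let $b_i\le H$ be the number of counters to which $\zeta_i$ is added. It depends only on earlier coins.

For an episode of group $j$, let $\tau\le\ell_j$ be the number of coins it would use without forced closings. Let $\pi$ be the probability that its counter would then reach $\pm2^j$. By optional stopping, $\mathbb E\tau$ equals the mean square of that counter's final value, so $\mathbb E\tau\ge\pi\ell_j$. Also $\mathbb E\tau\ge(1-\pi)\ell_j$. Hence $\mathbb E\tau\ge\ell_j/2$.

Group $j$ has $M/(2\ell_j)$ episodes, and a forced closing removes at most $\ell_j$ coins from an episode. By (15),

$$\mathbb E\sum_ib_i\ge\frac{HM}4-\frac{HM}8=\frac{HM}8.$$

*6) Regret.* An episode contributes $\frac{N_0Z}{N\ell_j}\sum_{t\in\text{first half}}\xi_t$ to $\sum_t\bar c_t\xi_t$, where $Z$ is its final counter. These models are determined by the coins tossed before the second half begins. Given those coins, $Z$ has mean zero. Thus $\mathbb E\sum_t\bar c_t\xi_t=0$. Moreover,

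$$\sum_t\bar c_t=\frac{BN_0}N\sum_{\text{episodes}}Z=\frac{BN_0}N\sum_ib_i\zeta_i.$$

By (10), Lemma 5, and (14),

$$\mathbb E\,\mathrm{Reg}_{\rm s}(T)\ge\frac{DR}2\cdot\frac T{2M}\cdot\frac1{2H}\cdot\frac{H\sqrt M}{900}=\frac{DRT}{7200\sqrt M}.\qquad∎$$

We can now state the general lower bound. It assumes only a limit on the total energy of all devices.

**Theorem 2.** Let $E>0$. If a protocol has $\sum_{t,n}\|\mathbf s_t^n\|^2\le P_0E/N$ on every run with the constant channel $h_{\rm LB}$, then some such run has $\mathrm{Reg}_{\rm s}(T)=\Omega(DR\,\Phi(E))$.

*Proof:* In view of (11), it suffices to prove a bound of order $DR\min\{T,T\Lambda(E)/\sqrt E\}$. If $N<512$, then $\Lambda(E)\le10$, and Lemma 6 with $Q=E$ gives this bound.

If $N\ge512$, let $H=\max\{1,\lfloor\frac19\log_2\min\{N,E\}\rfloor\}$. Then $128H^34^H\le512^H\le N$ and $\Lambda(E)\le19H$. Let $M$ be the least positive multiple of $2\cdot4^H$ that is at least $576E/H^2$. If $H\ge2$, then $E\ge512^H\ge2H^24^H$. In all cases, therefore,

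$$M\le8+577E/H^2.$$

Some run has regret at least $DRT/(7200\sqrt M)$, by Lemma 8 if $M\le T$ and by (11) otherwise. This has the required order. ∎

### D. Minimax Regret and Hard Power Violation

The constraint in (2) implies the hypothesis of Theorem 2 with $E=\rho T$. Theorems 1 and 2 thus determine the order of $\mathbf P$.

**Corollary 1.** *Minimax regret:* For all $N$, $T$, $P>0$, and $\mathcal X$, the value of $\mathbf P$ is $\Theta(DR\,\Phi(\rho T))$. In particular, for $T\ge N\to\infty$, regret $\mathcal O(DR\sqrt T)$ is attainable if and only if

$$P=\Omega\Big(\frac{z_{\rm UB}^2}{h_{\rm LB}^2}\cdot\frac{\log^2N}{N^2}\Big).$$

We now drop the long-term constraint and treat $P$ as the per-round limit in $\mathrm{Vio}_{\rm h}(T)$.

**Corollary 2.** *Regret and hard power violation:* Let $0\le P<P_0$. Let $\mathcal R(V)$ be the minimax static regret among protocols with $\mathrm{Vio}_{\rm h}(T)\le V$ on every run. For $V>0$,

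$$\frac{DRT}{3600N\sqrt{1+4NV/(P_0-P)}}\ \le\ \mathcal R(V)\ \le\ \mathcal O\big(DR\,\Phi(N^2V/P_0)\big).$$

The lower bound also holds for $V=0$. If $P\le P_0/(4N^2)$ and $V>0$, then $\mathcal R(V)=\Theta(DR\,\Phi(N^2V/P_0))$.

*Proof:* REDO with average power $V/T$ has violation at most $V$, so Theorem 1 gives the upper bound. On the constant channel, each round with $\|\mathbf v_t^1\|>1$ adds more than $(1-P)/N$ to the violation. Lemma 6 with $Q=NV/(1-P)$ gives the lower bound.

Now let $P\le1/(4N^2)$, and take any protocol with violation at most $V$. For a message $\mathbf v$, define its excess $\check{\mathbf v}=[1-\sqrt P/\|\mathbf v\|]_+\mathbf v$, with $\check{\mathbf 0}=\mathbf 0$. Then

$$\|\mathbf v-\check{\mathbf v}\|\le\sqrt P,\qquad\|\check{\mathbf v}\|^2\le[\|\mathbf v\|^2-P]_+.$$

Construct a second protocol that sends $2\check{\mathbf v}_t^n$ and feeds $\mathbf y_t/2$ to the original rules. Those rules see the noise $\mathbf z_t/2-\sum_n(\mathbf v_t^n-\check{\mathbf v}_t^n)$, whose norm is at most $1/2+N\sqrt P\le1$. Each run of the second protocol thus reproduces the models of a valid run of the first, and uses total energy at most $4NV$. Apply Theorem 2 with $E=4N^2V$, and note that $\Phi(4N^2V)\ge\Phi(N^2V)/2$. ∎

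With all other parameters fixed, Corollary 2 gives $\mathcal R(T^\nu)=\Theta(T^{1-\nu/2})$ for $0\le\nu\le1$. Below the noise level, bounded hard violation therefore forces linear regret, and $\mathcal O(\sqrt T)$ regret forces linear hard violation.

**Remark 3.** The occasional strong transmissions of REDO are necessary. Suppose $1\le\rho\le N^2$ and $\|\mathbf s_t^n\|^2\le P$ in every round. The noise can then cancel all messages of $k=\lfloor N/\sqrt\rho\rfloor$ devices. Give these devices one common random coefficient $\pm1$ for all rounds, and give the others zero losses. By (10), the expected regret is $DRTk/(2N)\ge DRT/(4\sqrt\rho)$.

## VII. Conclusions

We have determined, up to an absolute constant, the minimax static regret of online OTA FL under bounded worst-case noise and an average power constraint. REDO attains it by measuring past gradient sums on all time scales and redoing its updates with scale-dependent step sizes. The matching lower bound shows that, over long horizons, the noise-free regret order costs an aggregate SNR of order $\log^2N$. We have also obtained the optimal exponents for regret and hard power violation below the noise level.

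Three questions remain open. We have not determined how the hard-violation trade-off depends on $N$ when $P_0/(4N^2)<P<P_0$. We do not know whether the extra factor $\log T$ on the path-length term of Theorem 1 is needed. Finally, our lower bounds concern guarantees that hold on every run, and they do not address the expected regret of randomized protocols.
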